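# Sharp tolerances for inexact penalty minimization in the Newton-Landweber iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every step of the inexact Newton-Landweber iteration minimizes a convex penalty, and for total variation this is usually done only up to a tolerance $\varepsilon_m$. The existing theory requires summable tolerances. For 2-convex penalties and positive non-increasing tolerances, we determine how far this can be relaxed if the whole sequence of iterates is to converge for exact data. Under the tangential cone condition it cannot be relaxed: for every non-summable sequence we construct a $C^1$ problem with total variation penalty on which all iterates stay away from the solution. For linear problems the exact condition is $m\varepsilon_m\to0$ when the data space is $L^q(0,1)$ with $1<q<\infty$, $q\ne2$, and $\varepsilon_m\log m\to0$ when it is an infinite-dimensional Hilbert space. In every other infinite-dimensional uniformly smooth data space, $m\varepsilon_m$ must be bounded.

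**Key words.** Nonlinear inverse problems, Newton-Landweber iteration, inexact solvers, total variation, duality mapping, counterexamples

**AMS subject classifications.** 65J15, 65J20, 46B20

## 1. Introduction

We are concerned with ill-posed equations

$$F(x)=y,\tag{1.1}$$

where $F$ acts between Banach spaces $\mathcal X$ and $\mathcal Y$ and the available data satisfy $\|y^\delta-y\|\le\delta$. Building on the inexact Newton methods of Hanke [4] and Rieder [12], Jin [7] solves the linearizations of (1.1) by the penalized Landweber iteration of [2, 9]. Each step updates a dual variable $\xi$ and then minimizes $\Theta(x)-\langle\xi,x\rangle$, where $\Theta$ is a uniformly convex penalty. An important example is

$$\Theta(x)=\frac1{2\beta}\|x\|_{L^2}^2+|x|_{TV}.\tag{1.2}$$

The convergence theorems of [7] assume exact minimizers. For (1.2), however, each minimization is a denoising problem, and in practice the $m$-th one is solved up to an error $\varepsilon_m$ in the objective. Remark 3.5 of [7] announces that summable errors are harmless. Jin [8] proved such a result for the Landweber-Kaczmarz method. We know of no weaker condition for these iterations, and of no example showing that summability is needed. There is reason to doubt that it is, since in convex optimization errors of this kind do not accumulate in the averaged iterates of a gradient method [3].

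We settle the question for 2-convex penalties, which include (1.2). Say that a class of problems *tolerates* $\{\varepsilon_m\}$ if, for exact data, the sequence of all computed iterates converges in norm to the sought solution. This is required for every problem in the class, every 2-convex penalty, all admissible parameters and every choice of approximate minimizers. For nonlinear problems we consider only iterates that remain in the ball where the hypotheses on $F$ hold. For positive non-increasing tolerances the answer is as follows.

| Class of problems | Tolerates $\{\varepsilon_m\}$ if and only if | Theorems |
|---|---|---|
| Nonlinear, under the hypotheses of [7] | $\sum_m\varepsilon_m<\infty$ | 3.2, 4.1 |
| Linear, $\mathcal Y=L^q(0,1)$, $1<q<\infty$, $q\neq2$ | $m\varepsilon_m\to0$ | 3.3, 4.3 |
| Linear, $\mathcal Y$ an infinite-dimensional Hilbert space | $\varepsilon_m\log m\to0$ | 3.5, 4.4 |

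Thus the condition announced in [7] is optimal. Our example uses the penalty (1.2), Hilbert data, compact injective derivatives and an arbitrarily small cone constant. No iterate comes close to the solution, so no stopping rule can repair the method.

For linear problems much larger errors are allowed, and the threshold depends on the geometry of the data space. Tolerances such as $m^{-1/2}$ are acceptable in $L^2$ but not in any other $L^q$, however close $q$ is to 2. In fact they are acceptable in an infinite-dimensional uniformly smooth space only if it is a Hilbert space. The reason is that a nonlinear duality mapping can convert oscillating errors in well-determined components into a steady drift in a poorly determined one. The condition $m\varepsilon_m\to0$ also suffices for nonlinear problems whose linearizations are dominated by the one at the solution.

Section 2 collects the tools from convex analysis and Banach space geometry. Section 3 proves the sufficient conditions and treats noisy data. Section 4 contains the counterexamples.

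## 2. Preliminaries

All spaces are real, $\mathcal X$ is reflexive and $\mathcal Y$ is uniformly smooth. The duality mapping $J:\mathcal Y\to\mathcal Y^*$ is defined by $\langle Js,s\rangle=\|s\|^2=\|Js\|^2$. It is continuous and homogeneous, and $\mathcal Y^*$ is uniformly convex.

The penalty $\Theta:\mathcal X\to(-\infty,\infty]$ is proper, lower semi-continuous and 2-convex, that is, for some $c_0>0$,

$$\Theta(t\bar x+(1-t)x)+c_0t(1-t)\|\bar x-x\|^2\le t\Theta(\bar x)+(1-t)\Theta(x),\qquad 0<t<1.$$

Its conjugate $\Theta^*$ is differentiable and $\nabla\Theta^*(\xi)$ is the minimizer of $\Theta-\langle\xi,\cdot\rangle$. The quantity

$$G(\xi,x):=\Theta(x)+\Theta^*(\xi)-\langle\xi,x\rangle$$

is both the objective error of $x$ in this minimization and the Bregman distance from $\nabla\Theta^*(\xi)$ to $x$. It is standard (see [14, Section 3.5] and [9, Section 2]) that

$$G(\xi,x)\ge c_0\|x-\nabla\Theta^*(\xi)\|^2,\tag{2.1}$$

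$$\Theta^*(\xi')-\Theta^*(\xi)-\langle\xi'-\xi,\nabla\Theta^*(\xi)\rangle\le\frac1{4c_0}\|\xi'-\xi\|^2.\tag{2.2}$$

For $x,\hat x$ in the domain of $\Theta$, the definition gives

$$G(\xi,\hat x)=G(\xi',\hat x)+\langle\xi-\xi',x-\hat x\rangle+G(\xi,x)-G(\xi',x).\tag{2.3}$$

Let $E\subset\mathcal Y$ be a finite-dimensional subspace. Every $f\in E^*$ has a unique norm-preserving extension $\hat f\in\mathcal Y^*$. We call $E$ *skew* if there are $f_1,f_2,f_3\in E^*$ with

$$f_1+f_2+f_3=0,\qquad g:=\hat f_1+\hat f_2+\hat f_3\ne0.\tag{2.4}$$

A unit vector $w$ with $g(w)\ne0$ is then called a *drift direction* for $E$. Note that $w\notin E$.

**Lemma 2.1.** *(i) If $\dim\mathcal Y\ge3$ and the norm of $\mathcal Y$ does not come from an inner product, then $\mathcal Y$ has a two-dimensional skew subspace.*

*(ii) If $\dim\mathcal Y=\infty$, every skew subspace $E$ has a drift direction $w$ such that $E+\mathbb Rw$ is skew.*

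*Proof.* The map $f\mapsto\hat f$ is homogeneous, so it is linear exactly when $E$ is not skew. In that case $f(Pz)=\hat f(z)$ defines a norm-one projection $P$ onto $E$. Conversely, such a projection gives $\hat f=f\circ P$, which is linear in $f$. Hence (i) is Kakutani's theorem [10]: a Banach space of dimension at least three is a Hilbert space if each two-dimensional subspace is the range of a norm-one projection.

For (ii), take $w_0\in\ker g\setminus E$. The restrictions of the $\hat f_i$ to $E+\mathbb Rw_0$ sum to zero and have the norm-preserving extensions $\hat f_i$. So $E+\mathbb Rw_0$ is skew.

The same holds for all $w$ near $w_0$. Otherwise there are $w_n\to w_0$ and norm-one projections $P_n$ onto $E+\mathbb Rw_n$. The coordinate functionals of $P_n$, with respect to $w_n$ and a fixed basis of $E$, are bounded in $\mathcal Y^*$. Their weak limits along a subsequence define a norm-one projection onto $E+\mathbb Rw_0$, which is impossible. It remains to choose $w$ near $w_0$ with $g(w)\neq0$ and normalize it. □

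**Lemma 2.2.** *For $f\in E^*$ and $z\in\mathcal Y$ there is $e(f,z)\in E$ such that $\varphi:=J(e(f,z)+z)$ restricts to $f$ on $E$. Moreover, $\|e(f,z)\|\le\|f\|+3\|z\|$, and $\varphi\to\hat f$ as $z\to0$.*

*Proof.* Let $e$ minimize $\frac12\|e+z\|^2-f(e)$ over $E$. Then $\varphi|_E=f$, so $\|f\|\le\|\varphi\|$ and

$$\|\varphi\|^2=\hat f(e+z)+(\varphi-\hat f)(z)\le\|\varphi\|\,(\|f\|+2\|z\|).$$

Thus $\|e+z\|=\|\varphi\|\le\|f\|+2\|z\|$. Since also $\|\varphi+\hat f\|\ge2\|f\|$, uniform convexity of $\mathcal Y^*$ gives the last assertion. □

## 3. The iteration with inexact minimizers

Fix $\xi_0\in\mathcal X^*$ and put $x_0=\nabla\Theta^*(\xi_0)$. Let $x^\dagger$ minimize $G(\xi_0,\cdot)$ among the solutions of (1.1), and let $\mathcal B$ be the closed ball of radius $2\varrho$ around $x_0$. We use the hypotheses of [7], with a strict inequality in (a) to leave room for errors.

**Assumption 3.1.**

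(a) $F$ is weakly closed, its domain contains $\mathcal B$, and $G(\xi_0,x^\dagger)<c_0\varrho^2$.

(b) There are linear operators $L(x)$, continuous in $x\in\mathcal B$ and satisfying $\|L(x)\|\le B$, and a number $0\le\eta<1$ such that
$$\|F(\bar x)-F(x)-L(x)(\bar x-x)\|\le\eta\|F(\bar x)-F(x)\|,\qquad x,\bar x\in\mathcal B.$$

(c) $\mathcal N(L(x^\dagger))\subset\mathcal N(L(x))$ for all $x\in\mathcal B$.

By a *linear problem* we mean the case $F=A$, $L\equiv A$, $\eta=0$, $\varrho=\infty$, where $A$ is a bounded linear operator. The parameters $0<\gamma<1$ and $\mu_0,\mu_1>0$ are *admissible* if

$$\kappa:=1-\frac\eta\gamma-\frac{\mu_0}{4c_0}>0.$$

This is condition (3.17) of [7]. Admissibility and Assumption 3.1 are in force throughout this section.

It is convenient to number all inner steps consecutively and to write $b_m$ for the current linearization point.

**Algorithm 3.1.** For $m=0,1,\dots$ do the following.

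(i) If $m\ge1$, choose $x_m$ with $G(\xi_m,x_m)\le\varepsilon_m$.

(ii) Choose $b_m\in\{b_{m-1},x_m\}$, with $b_0=x_0$, such that $s_m:=y^\delta-F(b_m)-L(b_m)(x_m-b_m)$ satisfies
$$\|s_m\|\ge\gamma\|y^\delta-F(b_m)\|.\tag{3.1}$$

(iii) Set
$$\xi_{m+1}=\xi_m+h_mL(b_m)^*Js_m,\qquad h_m=\min\left\{\frac{\mu_0\|s_m\|^2}{\|L(b_m)^*Js_m\|^2},\ \mu_1\right\},$$
with $h_m=\mu_1$ if the denominator vanishes.

Any sequence obtained in this way is called a *run*. The choice $b_m=x_m$ always satisfies (3.1), and making it at every step gives Landweber iteration. Keeping $b_m=b_{m-1}$ whenever (3.1) permits gives the Newton-Landweber iteration of [7]. The variant with a bounded number of inner steps in [7, Remark 3.4] is also included.

We say that *the solvers are continuous* if $x_m=S_m(\xi_m)$ for continuous maps $S_m$ with $G(\xi,S_m(\xi))\le\varepsilon_m$ for all $\xi$; compare [8].

Put $D_m=G(\xi_m,x^\dagger)$ and $\underline h=\min\{\mu_0B^{-2},\mu_1\}$. Then $\underline h\le h_m\le\mu_1$, and (2.1) yields

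$$\sqrt{c_0}\,\|x_m-x^\dagger\|\le\sqrt{D_m}+\sqrt{\varepsilon_m}.\tag{3.2}$$

In this section $c$ and $C$ denote positive constants independent of $m$, $\delta$ and the run.

**Lemma 3.1.** *If $x_0,\dots,x_m\in\mathcal B$, then*

$$D_{m+1}-D_m\le-h_m\|s_m\|\left(\kappa\|s_m\|-(1+\eta)\delta-B\sqrt{\varepsilon_m/c_0}\right),\tag{3.3}$$

$$D_{m+1}-D_m\le-c\|s_m\|^2+C(\varepsilon_m+\delta^2),\tag{3.4}$$

$$\|F(b_m)-y\|+\|F(x_m)-y\|\le C(\|s_m\|+\delta).\tag{3.5}$$

*Proof.* We have $\|\xi_{m+1}-\xi_m\|^2\le\mu_0h_m\|s_m\|^2$ and $\|\nabla\Theta^*(\xi_m)-x_m\|\le\sqrt{\varepsilon_m/c_0}$. Hence (2.2) gives

$$D_{m+1}-D_m\le\frac{\mu_0}{4c_0}h_m\|s_m\|^2+h_mB\|s_m\|\sqrt{\varepsilon_m/c_0}+h_m\langle Js_m,L(b_m)(x_m-x^\dagger)\rangle.\tag{3.6}$$

The vector $s_m+L(b_m)(x_m-x^\dagger)$ equals $y^\delta-F(b_m)-L(b_m)(x^\dagger-b_m)$. By (b) and (3.1), its norm is at most $(1+\eta)\delta+\frac\eta\gamma\|s_m\|$. This proves (3.3), and Young's inequality gives (3.4). Finally, (3.5) follows from (3.1) and

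$$(1-\eta)\|F(x_m)-F(b_m)\|\le\|L(b_m)(x_m-b_m)\|\le(1+1/\gamma)\|s_m\|.\qquad\square$$

For noisy data we aim at the following property.

**(P)** For any sequence of runs with noise levels $\delta_l\ge0$, and any integers $m_l\to\infty$ with $m_l\delta_l^2\to0$, the value $D_{m_l}$ of the $l$-th run tends to zero.

If $\varepsilon_m\to0$, then (P) and (3.2) give norm convergence, both for exact data and for noisy data with a priori stopping.

### 3.1. Summable tolerances

The first result is essentially the one announced in [7]. Its proof adapts the arguments of [5, 7, 8].

**Theorem 3.2.** *(i) If $\sum\varepsilon_m<\infty$, every run with exact data that remains in $\mathcal B$ satisfies $D_m\to0$ and $x_m\to x^\dagger$.*

*(ii) There is $\varepsilon_*>0$ such that, if $\sum\varepsilon_m\le\varepsilon_*$, then $x_m\in\mathcal B$ whenever $m\delta^2\le\varepsilon_*$. If in addition the solvers are continuous, then (P) holds.*

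*Proof.* (i) By (3.4), $D_m$ has a limit $D_\infty$ and $\sum\|s_m\|^2<\infty$. Choose a subsequence of indices $n$ along which $n\|s_n\|^2\to0$ and $x_n\rightharpoonup\bar x\in\mathcal B$. By (b) and (3.5), $L(x^\dagger)(\bar x-x^\dagger)=0$. Hence $F(\bar x)=y$ by (b), and $\langle\xi_M-\xi_0,\bar x-x^\dagger\rangle=0$ for every $M$ by (c).

From (b) and (3.5) we also have $\|L(b_k)(x_n-x^\dagger)\|\le C(\|s_k\|+\|s_n\|)$. Therefore

$$|\langle\xi_n-\xi_M,x_n-x^\dagger\rangle|\le C\sum_{k\ge M}\|s_k\|^2+Cn\|s_n\|^2,\qquad n>M.$$

By (2.3),

$$D_n\le G(\xi_0,x^\dagger)-G(\xi_0,x_n)+\langle\xi_n-\xi_0,x_n-x^\dagger\rangle+\varepsilon_n.$$

Since $\liminf G(\xi_0,x_n)\ge G(\xi_0,\bar x)\ge G(\xi_0,x^\dagger)$, we obtain $D_\infty\le C\sum_{k\ge M}\|s_k\|^2$ for every $M$. Thus $D_\infty=0$.

(ii) As long as the preceding iterates lie in $\mathcal B$, (3.4) gives $D_m\le D_0+C\varepsilon_*+Cm\delta^2$. For small $\varepsilon_*$ and $m\delta^2\le\varepsilon_*$, (a) and (3.2) then give $\|x_m-x^\dagger\|\le\varrho$. As $\|x^\dagger-x_0\|<\varrho$, the first claim follows by induction.

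For (P), pass to a diagonal subsequence such that, for each $m$, the same alternative is taken in step (ii) of the algorithm for all large $l$. The increment in step (iii) is a continuous function of $(b_m,s_m)$, and (3.1) is preserved under limits. By induction on $m$, the runs therefore converge termwise to a run with exact data, with values $\bar D_m$, say. By (3.4),

$$\limsup_{l\to\infty}D_{m_l}\le\bar D_M+C\sum_{k\ge M}\varepsilon_k .$$

The right-hand side tends to zero as $M\to\infty$ by (i). The argument applies to every subsequence, so (P) follows. □

### 3.2. Tolerances of order $o(1/m)$

We now strengthen (c) to

$$\|L(x)u\|\le M_0\|L(x^\dagger)u\|,\qquad x\in\mathcal B,\ u\in\mathcal X.\tag{3.7}$$

This holds for linear problems. It also holds under the factorization $L(x)=R(x)L(x^\dagger)$, with uniformly bounded $R(x)$, used in [5].

Write $A=L(x^\dagger)$. By (3.7) and the Hahn-Banach theorem, there are $\lambda_m\in\mathcal Y^*$ with

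$$\xi_m=\xi_0+A^*\lambda_m,\qquad\lambda_0=0,\qquad\|\lambda_{m+1}-\lambda_m\|\le M_0\mu_1\|s_m\|.$$

Let $\Phi(\lambda)=G(\xi_0+A^*\lambda,x^\dagger)$, so that $D_m=\Phi(\lambda_m)$. Theorem 3.2, applied with exact minimizers, shows that $\inf\Phi=0$. By (2.3),

$$D_m\le\Phi(\lambda)+\langle\lambda_m-\lambda,A(x_m-x^\dagger)\rangle+\varepsilon_m,\qquad\lambda\in\mathcal Y^*.\tag{3.8}$$

**Theorem 3.3.** *Assume (3.7). There is $\varepsilon_*>0$ such that, if $\sup_m(m+1)\varepsilon_m\le\varepsilon_*$ and $m\varepsilon_m\to0$, then $x_m\in\mathcal B$ whenever $m\delta^2\le\varepsilon_*$, and (P) holds. For linear problems, $m\varepsilon_m\to0$ alone implies (P).*

*Proof.* Fix $\lambda$, put $Z_m=\|\lambda_m-\lambda\|^2/(m+1)$, and suppose that $x_0,\dots,x_m\in\mathcal B$. The inequality $(u+v)^2\le(1+\frac1{2m+2})u^2+(2m+3)v^2$ gives

$$Z_{m+1}\le Z_m-\frac{Z_m}{2(m+2)}+2M_0^2\mu_1^2\|s_m\|^2.$$

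With $c$ from (3.4), set $a=c/(4M_0^2\mu_1^2)$ and $V_m=D_m-\Phi(\lambda)+aZ_m$. Then

$$V_{m+1}\le V_m-\frac c2\|s_m\|^2-\frac{aZ_m}{2(m+2)}+C(\varepsilon_m+\delta^2).$$

By (b) and (3.5), $\|A(x_m-x^\dagger)\|\le C(\|s_m\|+\delta)$. So (3.8) and Young's inequality give

$$\frac{V_m}{m+2}\le C\left(\frac{Z_m}{m+2}+\|s_m\|^2+\varepsilon_m+\delta^2\right).$$

Consequently there is $\theta\in(0,1)$, independent of $\lambda$, with

$$V_{m+1}\le\left(1-\frac\theta{m+2}\right)V_m+C(\varepsilon_m+\delta^2).$$

We take positive parts, use $1-\frac\theta{m+2}\le\big(\frac{m+2}{m+3}\big)^\theta$ and iterate. The result is

$$D_m\le\Phi(\lambda)+\frac{C}{(m+2)^{\theta}}\left(V_0^++\sum_{k<m}(k+1)^\theta\varepsilon_k\right)+Cm\delta^2.\tag{3.9}$$

For $\lambda=0$ we have $V_0=0$, so $D_m\le D_0+C\varepsilon_*+Cm\delta^2$. As in Theorem 3.2, this keeps the iterates in $\mathcal B$. For linear problems this step is unnecessary. Finally, (3.9) and $k\varepsilon_k\to0$ give $\limsup_l D_{m_l}\le\Phi(\lambda)$ for every $\lambda$, which proves (P). □

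In both regimes one can stop by a discrepancy principle that takes the tolerance into account. The following rule is modelled on the one in [8].

**Corollary 3.4.** *Assume either the hypotheses of Theorem 3.2 (ii) with continuous solvers, or those of Theorem 3.3. Let all $\varepsilon_m$ be positive, let $\sigma>0$ and $\tau>(1+\eta)/\kappa$, and let $m_\delta$ be the first index with*
$$\|s_m\|^2+\sigma\varepsilon_m\le\tau^2\delta^2.$$
*Then $m_\delta$ is finite for small $\delta>0$, and $x_{m_\delta}\to x^\dagger$ as $\delta\to0$.*

*Proof.* Clearly $m_\delta\to\infty$, so by (P) it suffices to prove $m_\delta\delta^2\to0$. Suppose instead that $m_{\delta_l}\delta_l^2>a$ for some $0<a\le\varepsilon_*$ and some $\delta_l\to0$. Put $N_l=\lfloor a\delta_l^{-2}\rfloor$. For $m<N_l$ we have $\tau^2\delta_l^2<\|s_m\|^2+\sigma\varepsilon_m$, so (3.3) gives

$$D_{m+1}-D_m\le-c\,\delta_l^2+C\varepsilon_m.$$

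In either regime, $\sum_{N_l/j\le m<N_l}\varepsilon_m\to0$ for each fixed $j$. Hence there are $n_l\to\infty$ with $n_l/N_l\to0$ and $\sum_{n_l\le m<N_l}\varepsilon_m\to0$. By (P), $D_{n_l}\to0$. Summing over $n_l\le m<N_l$ and letting $l\to\infty$ yields $ca\le0$, a contradiction. □

### 3.3. Linear problems with Hilbert data

Here the method is a gradient iteration for $\Phi$ with an inexact oracle of the type studied in [3]. To control the last iterate we use the suffix averages of Shamir and Zhang [13].

**Theorem 3.5.** *For a linear problem in which $\mathcal Y$ is a Hilbert space, $\varepsilon_m\log m\to0$ implies (P).*

*Proof.* We may take $\lambda_{m+1}=\lambda_m+h_ms_m$. Put $\phi(\lambda)=\Phi(\lambda)-\langle\lambda,y^\delta-y\rangle$ and $\phi_m=\phi(\lambda_m)$. Since $A(x_m-x^\dagger)=-s_m+y^\delta-y$, (3.8) and (3.6) give

$$\langle\lambda_m-\lambda,s_m\rangle\le\phi(\lambda)-\phi_m+\varepsilon_m,\qquad\frac\kappa2h_m\|s_m\|^2\le\phi_m-\phi_{m+1}+C\varepsilon_m.$$

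With $\bar w=\mu_1/\kappa$, it follows that for a constant $C_1$

$$\tfrac12\|\lambda_{m+1}-\lambda\|^2-\tfrac12\|\lambda_m-\lambda\|^2\le h_m(\phi(\lambda)-\phi_m)+\bar w(\phi_m-\phi_{m+1})+C_1\varepsilon_m.$$

Fix $n\ge1$. Let $w_m=h_m$ for $m<n$ and $w_n=\bar w$, and define

$$W_j=\sum_{m=j}^nw_m,\qquad\bar\phi_j=\frac1{W_j}\sum_{m=j}^nw_m\phi_m,\qquad E_j=\sum_{m=j}^{n-1}\varepsilon_m.$$

Summation over $j\le m<n$ gives

$$\tfrac12\|\lambda_n-\lambda\|^2+W_j(\bar\phi_j-\phi(\lambda))\le\tfrac12\|\lambda_j-\lambda\|^2+\bar w(\phi_j-\phi(\lambda))+C_1E_j.\tag{3.10}$$

The choice $\lambda=\lambda_j$ yields $W_{j+1}(\bar\phi_{j+1}-\phi_j)\le C_1E_j$. Hence

$$\bar\phi_{j+1}-\bar\phi_j=\frac{w_j}{W_j}(\bar\phi_{j+1}-\phi_j)\le C_1E_j\left(\frac1{W_{j+1}}-\frac1{W_j}\right).$$

We sum over $j<n$ and bound $\bar\phi_0$ by (3.10) with $j=0$. Since $\bar\phi_n=\phi_n$ and $W_j\ge\underline h\,(n-j+1)$, we arrive at

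$$\phi_n\le\phi(\lambda)+\frac Cn\left(\|\lambda\|^2+D_0+\delta\|\lambda\|\right)+C\sum_{m<n}\frac{\varepsilon_m}{n-m}.\tag{3.11}$$

The last sum is at most $\frac2n\sum_{m<n/2}\varepsilon_m+(1+\log n)\sup_{m\ge n/2}\varepsilon_m$, which tends to zero.

It remains to compare $\phi_n$ with $D_n$. Let $\Lambda=\max_{m\le n}\|\lambda_m\|$, so that $\phi_m\ge-\delta\Lambda$ for $m\le n$. Apply (3.10) with $j=0$, $\lambda=0$ and each final index up to $n$. As the tolerances are bounded, this gives $\Lambda^2\le Cn(1+\delta\Lambda)$. Thus $\delta\Lambda\to0$ when $n\delta^2\to0$. Since $D_n\le\phi_n+\delta\Lambda$, (3.11) gives $\limsup_lD_{m_l}\le\Phi(\lambda)$ for every $\lambda$. □

## 4. Counterexamples

From now on $\{\varepsilon_m\}$ is positive and non-increasing, the data are exact, and $\gamma\in(0,1)$ and $\mu_0,\mu_1>0$ are arbitrary.

Continuity of the solvers does not exclude any of the examples. Indeed, since $G(\xi,\cdot)$ is convex, any given run is produced by the continuous solvers

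$$S_m(\xi)=\vartheta x_m+(1-\vartheta)\nabla\Theta^*(\xi),\qquad\vartheta=\frac{\varepsilon_m}{\max\{\varepsilon_m,G(\xi,x_m)\}}.$$

### 4.1. A nonlinear problem with total variation penalty

Multiplying $\Theta$, $\xi_0$, $\mu_0$, $\mu_1$ and the tolerances by the same positive number does not change the iterates $x_m$. We may therefore write (1.2) as

$$\Theta(x)=\tfrac12\|x\|^2+\beta|x|_{TV}\quad\text{on }\mathcal X=L^2(0,1).\tag{4.1}$$

In the example, solver errors keep the mean value of $x_m$ oscillating with an amplitude $H_m\le\sqrt{\varepsilon_m}$. The nonlinearity turns this oscillation into a drift of order $H_m^2$ per step, directed in turn towards finer and finer Haar functions.

**Theorem 4.1.** *Let $\sum\varepsilon_m=\infty$ and $0<\eta<\gamma$, and let $\Theta$ be given by (4.1) with $\beta\ge0$. There are a Hilbert space $\mathcal Y$, an injective $C^1$ map $F:\mathcal X\to\mathcal Y$ with compact injective derivatives, data $y$ and an initial guess $\xi_0$ with the following properties. Assumption 3.1 holds with $L=F'$. The approximate minimizers can be chosen so that, for every choice of linearization points allowed in Algorithm 3.1,*
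$$x_m\in\mathcal B\quad\text{and}\quad\|x_m-x^\dagger\|\ge\tfrac14\qquad\text{for all }m.$$

Exact data are compatible with every noise level. Hence no stopping rule makes this iteration a regularization method.

*Proof.* *Step 1: explicit minimizers.* We use the simple behaviour of Haar functions under total variation denoising; compare [1]. Let $I_0,I_1,\dots$ be disjoint closed intervals in $(\frac13,\frac23)$. Let $e_i$ equal $|I_i|^{-1/2}$ on the left half of $I_i$, $-|I_i|^{-1/2}$ on the right half, and zero elsewhere. Put

$$\omega_i=\beta|e_i|_{TV}=4\beta|I_i|^{-1/2},\qquad\zeta=3\beta\left(\mathbf 1_{(2/3,1)}-\mathbf 1_{(0,1/3)}\right).$$

We identify numbers with constant functions and consider finite sums

$$\xi=\zeta+\bar t+\sum_iz_ie_i,\qquad x=t+\sum_i\tilde v_ie_i,\qquad z_i,\tilde v_i\ge0.\tag{4.2}$$

Set $v_i=(z_i-\omega_i)^+$, and suppose that $\tilde v_i=0$ whenever $v_i=0$. We claim that

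$$G(\xi,x)=\tfrac12(t-\bar t)^2+\tfrac12\sum_i(\tilde v_i-v_i)^2.\tag{4.3}$$

Let $\pi=\zeta+\sum_i\min\{z_i,\omega_i\}e_i$. The primitive of $\pi$ starting at 0 vanishes at 1 and takes values in $[-\beta,\beta]$. Hence $\langle\pi,u\rangle\le\beta|u|_{TV}$ for all $u$. Equality holds for $u=x$ and for $u=\bar x:=\xi-\pi=\bar t+\sum_iv_ie_i$. Now (4.3) follows from

$$\Theta(u)-\langle\xi,u\rangle=\tfrac12\|u-\bar x\|^2-\tfrac12\|\bar x\|^2+\big(\beta|u|_{TV}-\langle\pi,u\rangle\big).$$

*Step 2: the schedule.* Replace $\varepsilon_m$ by $\min\{\varepsilon_m,1/(m+1)\}$. The new sequence is still non-summable: otherwise, being monotone, it would be $o(1/m)$ and hence eventually equal to the old one.

Fix an even integer $N\ge\max\{2,9/\mu_0\}$ and put

$$\nu=1/N,\qquad\theta=\gamma/5,\qquad\alpha=\eta/40,\qquad\alpha_i=2^{-i}\alpha.$$

For $jN\le m<(j+1)N$, let $H_m$ be the largest integer power of $\theta$ with $H_m^2\le\varepsilon_{(j+1)N}$. Then $H_m$ is non-increasing, $H_m\to0$, $H_m^2\le\varepsilon_m\le1$ and $\sum H_m^2=\infty$.

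Call $m$ a *jump* if $H_m<H_{m-1}$. Starting from $Q_0=R_0=0$, choose successively for $i=1,2,\dots$:

- jumps $P_i$ and $Q_i$ with $R_{i-1}<P_i<Q_i$ and
$$\nu\alpha_i^2\sum_{P_i\le m<Q_i}H_m^2\ge2\omega_i+2;\tag{4.4}$$
- the number $k_{i-1}=\frac12\min\{H_{Q_i},Q_i^{-1/2}\}$;
- an index $R_i>Q_i$ with
$$(1-\nu k_{i-1}^2)^{R_i-Q_i}\le\nu k_{i-1}^2H_{R_i}.\tag{4.5}$$

The last choice is possible because $H_m$ does not decay geometrically. The finite sets $\mathcal H_i=\{H_m:P_i\le m<Q_i\}$ are disjoint, and $k_i$ decreases to zero.

*Step 3: the operator.* Take an even smooth function $\chi:\mathbb R\to[0,1]$, supported in $\{\frac12<|t|<2\}$, equal to 1 near $\pm1$, and with $|\chi'|\le4$. For $i\ge1$ put

$$\psi_i(t)=\alpha_i\sum_{H\in\mathcal H_i}H\chi(t/H).$$

All these bumps have disjoint supports, so $0\le\psi_i\le\alpha_i$ and $|\psi_i'|\le4\alpha_i$. If $|t|$ is a power of $\theta$, then

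$$\psi_i'(t)=0,\qquad\psi_i(t)=\begin{cases}\alpha_i|t|,&|t|\in\mathcal H_i,\\0,&\text{otherwise.}\end{cases}\tag{4.6}$$

Let $K$ be a compact self-adjoint operator on $\mathcal X$ with $\|K\|\le1$ and $Ke_i=k_ie_i$, whose null space consists of the constants. With $a=\sqrt{\nu/\mu_1}$ and $\mathcal Y=\mathbb R^2\oplus L^2(0,1)$, define

$$F(x)=a\left(t,\ \sum_{i\ge1}\psi_i(t)\big(1-\langle x,e_i\rangle\big),\ Kx\right),\qquad t=\int_0^1x.$$

The series and its derivative converge uniformly on bounded sets. Thus $F$ is $C^1$ and maps weakly convergent sequences to norm convergent ones. Each $F'(x)$ is compact. The first and third components show that $F$ and each $F'(x)$ are injective.

Take $y=0$, so that $x^\dagger=0$, and let $\xi_0=\zeta+H_0+(\omega_0+1)e_0$. By (4.3), $x_0=H_0+e_0$ and $D_0\le1$. Hence (a) holds with $c_0=\frac12$ and $\varrho=2$.

On $\mathcal B$ we have $|1-\langle x,e_i\rangle|\le5$. For $x,x'\in\mathcal B$ with means $t,t'$, the only nonzero component of $F(x')-F(x)-F'(x)(x'-x)$ is

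$$a\sum_i\Big[(\psi_i(t')-\psi_i(t))(1-\langle x',e_i\rangle)-\psi_i'(t)(t'-t)(1-\langle x,e_i\rangle)\Big].$$

Its modulus is at most $40\alpha a|t'-t|\le\eta\|F(x')-F(x)\|$. So Assumption 3.1 holds. Moreover $\|F'\|\le3a$ on $\mathcal B$, which forces $h_m=\mu_1$.

*Step 4: the run.* Given $\xi_m$ of the form (4.2), with coefficients $\bar t_m$ and $z_{m,j}$, put $v_{m,j}=(z_{m,j}-\omega_j)^+$. Choose $x_m=t_m+\sum_j\tilde v_{m,j}e_j$, where

$$t_m=H_m\quad(m<N),\qquad t_m=(-1)^mH_m\quad(m\ge N),$$

and where $\tilde v_{m,j}=v_{m,j}$, except that

$$\tilde v_{R_i,i-1}=\frac{v_{R_i,i-1}}{\nu k_{i-1}^2},\qquad i\ge1.$$

Let $t_m^b$ be the mean of $b_m$. Since $b_m$ is one of $x_0,\dots,x_m$, the number $|t_m^b|$ is a power of $\theta$ and $|t_m^b|\ge H_m$. By (4.6),

$$s_m=-a\left(t_m,\ \sum_j\psi_j(t_m^b)(1-\tilde v_{m,j}),\ Kx_m\right),$$

and at most one term of the sum is nonzero. With $\psi_0:=0$, the update is therefore

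$$\bar t_{m+1}=\bar t_m-\nu t_m,\qquad z_{m+1,j}=z_{m,j}+\nu\psi_j(t_m^b)^2(1-\tilde v_{m,j})-\nu k_j^2\tilde v_{m,j}.\tag{4.7}$$

Thus $\bar t_m=(1-m/N)H_0$ for $m\le N$. Afterwards $\bar t_m=0$ for even $m$ and $\bar t_m=-\nu H_m$ for odd $m$. In all cases $|t_m-\bar t_m|\le H_m$.

For $m<P_1$ every $\psi_j(t_m^b)$ vanishes, so $v_{m,0}=(1-\nu k_0^2)^m$ and the other coefficients are zero. We now show by induction on $m$ that, for $i\ge1$ and $P_i\le m<P_{i+1}$,

$$0\le z_{m,j}\le\omega_j+1,\qquad0\le\tilde v_{m,j}\le1,\qquad\tilde v_{m,j}=0\ \text{ for }j\notin\{i-1,i\}.\tag{4.8}$$

If (4.8) holds at step $m$, then $\|x_m\|^2\le3$, so $x_m\in\mathcal B$. Also $\|Kx_m\|\le2k_{i-1}\le H_{Q_i}$. Hence (3.1) gives

$$\gamma|t_m^b|\le\|s_m\|/a\le H_m+\alpha|t_m^b|+H_{Q_i}.$$

Since $\alpha<\gamma/2$, we get $|t_m^b|<\theta^{-1}\max\{H_m,H_{Q_i}\}$. These numbers are powers of $\theta$, so

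$$H_m\le|t_m^b|\le\max\{H_m,H_{Q_i}\}.$$

Because $Q_i$ and $P_{i+1}$ are jumps, it follows that

$$\psi_j(t_m^b)=\begin{cases}\alpha_iH_m,&j=i\text{ and }m<Q_i,\\0,&\text{otherwise.}\end{cases}\tag{4.9}$$

Inserting (4.9) in (4.7) has three consequences.

- Coefficients with $j\notin\{i-1,i\}$ do not change.
- The coefficient $z_{m,i}$ is updated by a non-decreasing map that sends $[0,\omega_i+1]$ into itself. Here we use $\nu\le\frac12$.
- Before step $R_i$, the number $v_{m,i-1}$ is multiplied by $1-\nu k_{i-1}^2$ at each step. Thus $\tilde v_{R_i,i-1}\le H_{R_i}$ by (4.5), and step $R_i$ gives $v_{R_i+1,i-1}=0$.

This closes the induction. It also shows, by (4.3), that $G(\xi_m,x_m)\le H_m^2\le\varepsilon_m$. So we have constructed a run.

*Step 5: the lower bound.* Up to step $Q_{i+1}$, the last term in (4.7) lowers $z_{m,i}$ by a total of at most $\nu k_i^2Q_{i+1}\le\frac14$.

Let $i\ge1$. If $v_{m,i}<\frac12$ for all $m\le Q_i$, then (4.4) and (4.9) give $z_{Q_i,i}\ge\omega_i+\frac34$, a contradiction. So $v_{m,i}\ge\frac12$ for some $m\le Q_i$. The same is true for $i=0$, since $v_{0,0}=1$. Consequently

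$$\|x_m-x^\dagger\|\ge\tilde v_{m,i}\ge\tfrac14,\qquad Q_i\le m\le Q_{i+1},\quad i\ge0.\qquad\square$$

### 4.2. Linear problems with non-Hilbert data

In the remaining examples $\mathcal X=\ell^2$, $\Theta=\frac12\|\cdot\|^2$, $y=0$ and $\mu_1\|A\|^2\le\min\{\mu_0,1\}$. The $e_i$ now denote the unit vectors. A run then has the form

$$x_m=\xi_m+d_m,\qquad\xi_{m+1}=\xi_m-\mu_1A^*J(Ax_m),\tag{4.10}$$

with errors satisfying $d_0=0$ and $\|d_m\|^2\le2\varepsilon_m$. A step with $d_m=0$ is called *exact*. It satisfies

$$\|\xi_{m+1}\|^2\le\|\xi_m\|^2-\mu_1\|A\xi_m\|^2.\tag{4.11}$$

The next lemma shows that errors of size $n^{-1/2}$ can produce a displacement of order one within $n$ steps.

**Lemma 4.2.** *Let $E$ be skew with drift direction $w$, and let $U:\mathbb R^k\to E$ be an isomorphism. There are $c,C>0$ with the following property. Let $n\ge12$ and $\Lambda>0$, and consider (4.10) on $\mathbb R^k\times\mathbb R$ for*
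$$A(u,v)=Uu+n^{-1/2}vw.$$
*From any starting point $(u^0,v^0)$ one can reach a point $\xi=(u,v)$ with $|v|\ge c\Lambda$ in at most $n/2$ steps, using errors of norm at most $\|u^0\|+C\Lambda n^{-1/2}$.*

*Proof.* Take $f_1,f_2,f_3$ and $g$ from (2.4), and put $H=\Lambda n^{-1/2}$. By Lemma 2.2 there is $r\in(0,1]$ such that, for $\|z\|\le r$, the functionals $\varphi_i=J(e(f_i,z)+z)$ satisfy

$$|\varphi_i(w)-\hat f_i(w)|\le|g(w)|/6.$$

Let $i$ run cyclically through $1,2,3$. As long as the current point $\xi=(u,v)$ has $|v|\le r\Lambda$, choose

$$x=\big(HU^{-1}e(f_i,z),\,v\big),\qquad z=vw/\Lambda.$$

Then $J(Ax)=H\varphi_i$. The step changes $u$ by $-\mu_1HU^*f_i$ and $v$ by $-\mu_1\Lambda\varphi_i(w)/n$.

Since $f_1+f_2+f_3=0$, the component $u$ returns to $u^0$ after every cycle. With the bound in Lemma 2.2, this gives the asserted bound on the errors. In each cycle $v$ moves in the same direction by at least $\mu_1\Lambda|g(w)|/(2n)$. Unless $|v|$ exceeds $r\Lambda$ earlier, $\lfloor n/6\rfloor$ cycles move it by at least $\mu_1\Lambda|g(w)|/24$. The claim follows with $c=\min\{r,\mu_1|g(w)|/48\}$. □

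**Theorem 4.3.** *(i) Let $\mathcal Y$ be infinite-dimensional and uniformly smooth, with a norm that does not come from an inner product. If $m\varepsilon_m$ is unbounded, there is a compact operator $A:\ell^2\to\mathcal Y$ with an unbounded run.*

*(ii) Let $\mathcal Y=L^q(0,1)$ with $1<q<\infty$ and $q\ne2$. If $\limsup m\varepsilon_m>0$, there is a bounded injective operator $A:\ell^2\to\mathcal Y$ with a run that does not converge to $x^\dagger$.*

*Proof.* (i) Take $\xi_0=e_1$. For $k\ge2$ we construct operators $A_k$, radii $r_k>0$, indices $n_k$ and permitted errors $d_m$, $m<n_k$, with two properties.

1. $A_k$ depends only on the first $k$ coordinates and maps $\mathbb R^k$ isomorphically onto a skew subspace.
2. If $\|A-A_k\|\le r_k$, then $\mu_1\|A\|^2\le\min\{\mu_0,1\}$, and (4.10) with these errors gives $\max_{m\le n_k}\|\xi_m\|>k-2$.

For $k=2$, use Lemma 2.1 (i) and take $n_2=1$, with $\|A_2\|$ and $r_2$ small.

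Given stage $k$, choose $w$ for the range of $A_k$ by Lemma 2.1 (ii). For a large integer $n$ put

$$A_{k+1}=A_k+n^{-1/2}\langle\cdot,e_{k+1}\rangle w.$$

Run (4.10) for $A_{k+1}$ with the errors already chosen. The resulting $\xi_{n_k}$ is bounded independently of $n$. Continue with exact steps. By (4.11), at some index between $n_k$ and $n/2$ we reach $\xi=(u^0,v^0)\in\mathbb R^k\times\mathbb R$ with

$$\|\xi\|=O(1),\qquad\|A_{k+1}\xi\|=O(n^{-1/2}),$$

where the constants do not depend on $n$. Hence $\|u^0\|=O(n^{-1/2})$.

Lemma 4.2 with $\Lambda=k/c$ now produces $\|\xi_m\|\ge k$ for some $m\le n$, using errors of norm $O(n^{-1/2})$. Fix $n$ such that $n^{-1/2}\le r_k/2$ and $n\varepsilon_n$ is large enough for these errors to have norm at most $\sqrt{2\varepsilon_n}$. They are permitted because the tolerances are non-increasing. Put $n_{k+1}=n$ and let the remaining errors before $n$ be zero. For fixed errors each $\xi_m$ depends continuously on $A$, so property 2 holds for some $r_{k+1}\le r_k/2$.

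The $A_k$ converge in norm to a compact operator $A$ with $\|A-A_k\|\le r_k$ for all $k$. For this operator $\{\xi_m\}$ is unbounded, and so is $\{x_m\}$.

(ii) Let $\mathcal Y_j$ consist of the functions of the $j$-th digit in base 6 that change sign when the digit $i$ is replaced by $5-i$. Each $\mathcal Y_j$ is isometric to $\ell^q_3$. Elements of different $\mathcal Y_j$ are independent symmetric random variables, so Khintchine's inequality gives

$$\Big\|\sum_jy_j\Big\|\le C_q\Big(\sum_j\|y_j\|^2\Big)^{1/2},\qquad y_j\in\mathcal Y_j.$$

Since $Jz$ is a multiple of $|z|^{q-1}\operatorname{sign}z$, it annihilates $\mathcal Y_j$ whenever $z$ does not depend on the $j$-th digit.

By Lemma 2.1 (i), $\ell^q_3$ has a two-dimensional skew subspace. Fix $U$ and $w$ for it, with constants $c,C$ from Lemma 4.2. Write $\ell^2$ as a sum of blocks $\mathbb R^2\times\mathbb R$, and let $A$ map the $j$-th block into $\mathcal Y_j$ by

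$$(u,v)\mapsto Uu+n_j^{-1/2}vw,$$

with $n_1<n_2<\cdots$ to be chosen. Then $A$ is bounded, and conditional expectations show that it is injective. Its norm is as small as required if $\|U\|$ is small and $n_1$ is large.

Take $\xi_0\ne0$ in the first block, use exact steps up to $n_1$, and fix $0<\epsilon<\limsup m\varepsilon_m$. Suppose that $\xi_{n_{j-1}}$ lies in the first $j-1$ blocks. Exact steps keep it there and do not depend on $n_j,n_{j+1},\dots$. By (4.11) and finite dimensionality, they send it to zero geometrically. We can therefore choose $n_j\ge2n_{j-1}$ with

$$n_j\varepsilon_{n_j}\ge\epsilon,\qquad\|\xi_{\lfloor n_j/2\rfloor}\|^2\le\epsilon/n_j.$$

From index $\lfloor n_j/2\rfloor$ on, apply Lemma 4.2 in block $j$, starting from zero with $\Lambda=\sqrt\epsilon/C$, and set all other blocks of $x_m$ to zero. The other blocks of $\xi_m$ then do not change, and $\|d_m\|^2\le2\epsilon/n_j\le2\varepsilon_m$. At some index $m\le n_j$ we obtain $\|\xi_m\|\ge c\sqrt\epsilon/C$. We then continue with exact steps up to $n_j$.

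This happens for every $j\ge2$, and $d_m\to0$. Hence $x_m$ does not converge to $x^\dagger=0$. □

### 4.3. Linear problems with Hilbert data

The last example stores a small error at each of logarithmically many spectral scales. It is related to the failure of $\ell^\infty$-maximal regularity for discrete evolutions [11] and to the logarithmic loss for last iterates of subgradient methods [6].

**Theorem 4.4.** *Let $\mathcal Y$ be an infinite-dimensional Hilbert space. There is a compact injective operator $A:\ell^2\to\mathcal Y$ such that, whenever $\limsup\varepsilon_m\log m>0$, some run does not converge to $x^\dagger$.*

*Proof.* Let $\theta=\min\{\mu_0,\frac14\}$, and choose $A$ such that $T=\mu_1A^*A$ satisfies $Te_i=\theta2^{-i}e_i$ for $i\ge0$. Then (4.10) becomes

$$\xi_{m+1}=(I-T)\xi_m-Td_m.$$

Choose indices $n_j\ge4$ with $n_{j+1}>2n_j$ and $\inf_j\varepsilon_{n_j}\log n_j>0$. For $n=n_j$, put $k=\lfloor\log_2n\rfloor-1$ and

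$$d_m=\pm\sqrt{2\varepsilon_n}\,e_i\qquad\text{if }2^i\le n-m<2^{i+1},\quad0\le i<k,$$

with one common sign for each $j$. These indices $m$ lie in $(n/2,n)$. All other errors are zero.

The errors in this window contribute to the $i$-th coordinate of $\xi_n$ an amount of modulus at least

$$\sqrt{2\varepsilon_n}\cdot2^i\cdot\theta2^{-i}\,(1-\theta2^{-i})^{2^{i+1}}\ge\frac\theta2\sqrt{2\varepsilon_n}.$$

Since $\max_\pm\|u\pm v\|\ge\|v\|$, the signs can be chosen successively so that

$$\|x_n\|^2=\|\xi_n\|^2\ge\tfrac12\theta^2k\,\varepsilon_n$$

for every $n=n_j$. The right-hand side is bounded away from zero, whereas $x^\dagger=0$. □

**Remark 4.1.** These thresholds are worst-case statements and do not describe the errors of any particular denoising algorithm. Theorems 4.3 and 4.4 use the quadratic penalty and concern the whole sequence of iterates. They do not rule out convergence of a selected subsequence, such as the outer Newton iterates, whereas Theorem 4.1 does. The operator in Theorem 4.1 has the $C^1$ regularity allowed in [7]. We do not know whether a Lipschitz derivative would permit non-summable tolerances in the Newton-Landweber iteration.
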